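# A Short Proof of the Convergence of Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean shift (MS) algorithm climbs a kernel density estimate (KDE) by repeated weighted averaging. Yamasaki and Tanaka proved that its trajectory has finite length and converges to a critical point when the KDE has a Lipschitz gradient and the Łojasiewicz property, and in particular when the kernel is subanalytic with a Lipschitz gradient. We give a short proof. A bounded trajectory of infinite length would spend infinite length near a single point, and the Łojasiewicz inequality at that point forbids this. For subanalytic kernels, we derive the required inequality from the classical one for analytic functions. The argument also gives the convergence rates, and it makes no use of the Lipschitz condition.

## 1 Introduction

The mean shift (MS) algorithm [2], [3], [4] is a standard tool for clustering, image segmentation, and mode estimation. It repeatedly replaces a point by a weighted mean of the data, and the kernel density estimate (KDE) never decreases along the way. Since its output is the limit of these points, one needs to know that the limit exists.

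Yamasaki and Tanaka [1, Theorems 1 and 2] established this in every dimension and for every bandwidth, for a class of kernels that includes the Gaussian and biweight kernels. They bound the total weight from below, derive a two-step recursion for the step lengths from the Lipschitz continuity of the gradient, and prove by induction that the iterates remain near an accumulation point. They also quote the Łojasiewicz inequality for globally subanalytic functions.

This paper proves both theorems without these ingredients, using two observations.

1. By compactness, it suffices to bound the total length of the steps that *start* near a given point. The bound holds however often the sequence leaves and returns, so the iterates never have to be confined.
2. For a subanalytic kernel, the usual quadratic minorizer of the KDE becomes analytic in all its variables once its points of tangency are suitably parametrized. The classical analytic Łojasiewicz inequality is therefore enough.

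As a by-product, the smoothness assumption on the kernel disappears. Its removal was reported as a difficulty in [1, footnote 2].

Section 2 sets up the algorithm and Section 3 discusses earlier proofs. Section 4 treats the Łojasiewicz property, Section 5 states the theorems, and Section 6 concludes. The proofs are in Section S1.

## 2 MS Algorithm

For data $x_1,\dots,x_n\in\mathbb R^d$, a kernel $K$, and a bandwidth $h>0$, the KDE is
$$
f(y)=\frac1{nh^d}\sum_{i=1}^nK\Bigl(\frac{y-x_i}{h}\Bigr).
$$
The two standing assumptions of [1] are in force throughout.

**Assumption 1.** $K$ is a bounded continuous probability density of the form $K(x)=\hat K(\|x\|^2/2)$.

**Assumption 2.** The profile $\hat K:[0,\infty)\to\mathbb R$ is convex and non-increasing, and its right derivative at $0$ is finite.

Put $k=\hat K/(nh^d)$ and $q_i(y)=\|y-x_i\|^2/(2h^2)$, so that $f=\sum_ik\circ q_i$. Let $\check k(0)=-k'(0+)$, and for $u>0$ let $-\check k(u)$ be any fixed subgradient of $k$ at $u$. By Assumption 2, $0\le\check k\le\check k(0)<\infty$ and
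$$
k(v)\ge k(u)-\check k(u)(v-u)\qquad(u,v\ge0).\tag{1}
$$
Define
$$
w(y)=\frac1{h^2}\sum_{i=1}^n\check k(q_i(y)),\qquad
g(y)=-\sum_{i=1}^n\check k(q_i(y))\nabla q_i(y),\tag{2}
$$
and fix $W>0$ with $w\le W$. From any $y_1\in\mathbb R^d$, the algorithm generates the *MS sequence*
$$
y_{t+1}=\begin{cases}y_t+g(y_t)/w(y_t)&\text{if }w(y_t)>0,\\ y_t&\text{if }w(y_t)=0.\end{cases}\tag{3}
$$
In the first case, $y_{t+1}$ is the mean of the $x_i$ with weights $\check k(q_i(y_t))$. The sequence therefore stays in the convex hull of $y_1,x_1,\dots,x_n$, which is compact. In the second case $g(y_t)=0$. So in both cases the step length $\ell_t=\|y_{t+1}-y_t\|$ satisfies
$$
\|g(y_t)\|=w(y_t)\ell_t\le W\ell_t.\tag{4}
$$

Take $u=q_i(y)$ and $v=q_i(x)$ in (1), expand the quadratic $q_i$ about $y$, and sum over $i$. This gives the well-known minorization [5]
$$
f(x)\ge f(y)+\langle g(y),x-y\rangle-\frac{w(y)}2\|x-y\|^2.\tag{5}
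$$
Equality holds at $x=y$, so $g=\nabla f$ wherever $f$ is differentiable. At $(x,y)=(y_{t+1},y_t)$, inequality (5) becomes
$$
f(y_{t+1})-f(y_t)\ge\tfrac12w(y_t)\ell_t^2=\tfrac12\|g(y_t)\|\,\ell_t.\tag{6}
$$
Thus $f(y_t)$ is non-decreasing, and every non-zero step increases it strictly.

## 3 Related Work

Convergence of the values $f(y_t)$ does not by itself imply convergence of the points $y_t$. Li, Hu, and Wu [6] identified a gap of this kind in [4] and proved convergence when there are finitely many critical points. Other results cover one-dimensional data [7], the Epanechnikov kernel [8], analytic kernels [9], and completely monotone profiles with a large bandwidth [10]. The theorems of [1] extend [9].

Proofs based on the Łojasiewicz inequality must deal with its local nature. The usual remedy is to confine a whole tail of the sequence to a region where one inequality holds. Absil, Mahony, and Andrews [11] choose a late entry time into a ball and show that the sequence cannot escape. The proofs in [12], [13], and [1] do the same. Bolte, Sabach, and Teboulle [14, Lemma 6] instead merge the local inequalities, by a finite cover, into one that holds near the entire set of accumulation points. Josz [15], refining Kurdyka [16], bounds lengths through an inequality that is uniform on bounded sets, for functions definable in an o-minimal structure.

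Inequality (6) is the ascent form of the primary descent condition of [11]. Our one-step estimate (S1) is also from [11] and goes back to Łojasiewicz's argument for gradient flows. What we change is the passage from that estimate to finite length: compactness is applied directly to the sum of the step lengths. Selecting accumulation points by the weight that a sequence gives to their neighborhoods is reminiscent of the essential accumulation points of [17]. The rate calculation is the standard one [18], [13].

The gradient inequality is known for $C^1$ subanalytic functions [19], [16] and for non-smooth ones [20]. Proposition 3 below is thus a direct derivation of a special case of known results. It treats the points of tangency as extra variables, as in half-quadratic optimization [21]. Liu, Pong, and Takeda [22] used a related potential to remove a smoothness assumption in difference-of-convex programming. Reduction to the analytic inequality by adding variables also appears, for Kohn–Sham energies, in [23, Appendix B].

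## 4 Preliminaries: Łojasiewicz Property

We need the inequality only at the iterates.

**Definition 1.** An MS sequence has the *Łojasiewicz property at $z\in\mathbb R^d$, with exponent $\theta\in[0,1)$*, if there are $c,\epsilon>0$ such that
$$
\|g(y_t)\|\ge c\{f(z)-f(y_t)\}^\theta
\quad\text{whenever }\|y_t-z\|<\epsilon\text{ and }f(y_t)<f(z).\tag{7}
$$

In [1], the property of $f$ on a set $T$ requires differentiability on $T$ and the inequality $\|\nabla f(y)\|\ge c\{f(z)-f(y)\}^\theta$ for all sufficiently close $y,z\in T$ with $f(y)<f(z)$. Since $g=\nabla f$ on $T$, it implies (7) at every $z\in T$ for any MS sequence contained in $T$.

Recall that a set is *semianalytic* if it is locally a finite union of sets defined by finitely many analytic equations and inequalities. It is *subanalytic* if it is locally a projection of a bounded semianalytic set. A function is subanalytic if its graph is, so analytic functions are included. Finite intersections of subanalytic sets are subanalytic, as are polynomial images of bounded subanalytic sets [24, Section 3].

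We quote two classical results.

**Proposition 1** (Łojasiewicz [25]). *If $F$ is real analytic near $v_0\in\mathbb R^m$, there are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla F(v)\|\ge c|F(v)-F(v_0)|^\theta$ for all $v$ near $v_0$.*

**Proposition 2** (Puiseux lemma; see [26, Proposition 1.8.4]). *If $\phi:[0,\eta]\to\mathbb R$ is continuous and subanalytic, with $\eta>0$, there are an integer $p\ge1$ and a function $A$, analytic near $0$, such that $\phi(s^p)=A(s)$ for all small $s\ge0$.*

From these we deduce the following in Section S1.

**Proposition 3.** *Let $K$ be subanalytic and satisfy Assumptions 1 and 2. For every $z\in\mathbb R^d$ there are $c,\epsilon>0$ and $\theta\in(0,1)$ such that*
$$
\|g(y)\|\ge c|f(y)-f(z)|^\theta\quad\text{whenever }\|y-z\|<\epsilon.
$$

## 5 Main Results: Convergence Theorems for MS Algorithm

### 5.1 Convergence to a Critical Point

**Theorem 1** (Convergence guarantee). *Under Assumptions 1 and 2, let $(y_t)$ be an MS sequence with the Łojasiewicz property at each of its accumulation points. Then $\sum_t\|y_{t+1}-y_t\|<\infty$, and $y_t$ converges to a point $\bar y$ such that*
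$$
f(x)\ge f(\bar y)-\frac W2\|x-\bar y\|^2\qquad(x\in\mathbb R^d).\tag{8}
$$
*In particular, $\nabla f(\bar y)=0$ if $f$ is differentiable at $\bar y$.*

This contains [1, Theorem 1]. There one assumes that $f(y_1)>0$ and that $f$ has a Lipschitz gradient and the Łojasiewicz property on the closed convex hull $T$ of a tail $\{y_t\}_{t\ge\tau}$. All accumulation points lie in $T$, so Theorem 1 applies to the sequence started at $y_\tau$. The limit lies in $T$, where $f$ is differentiable, and hence is a critical point.

Theorem 1 and Proposition 3 immediately give the next result.

**Theorem 2** (Subanalytic kernels). *Under Assumptions 1 and 2, let $K$ be analytic or subanalytic. Then every MS sequence has finite length and converges to a point $\bar y$ satisfying (8). If $K$ is differentiable, then $\nabla f(\bar y)=0$.*

This contains [1, Theorem 2], which assumes in addition that $f(y_1)>0$ and that $K$ has a Lipschitz gradient. It also covers the cosine kernel and the profile $\hat K(u)\propto(1-u)_+^{3/2}$, for which the guarantees in [1, Table 1] are conditional.

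For a non-differentiable kernel, (8) says that $0$ is a proximal subgradient of $f$ at $\bar y$. The gradient need not exist there. For example, take $\hat K(u)\propto(1-u)_+$, $\check k(1)=0$, $d=h=1$, and data $\{0,\sqrt2\}$. The sequence started at $0$ is constant, and $f$ has a corner at $0$.

Table 1 compares our proof with that of [1] and with the shortest one we could assemble from earlier work, which inserts (6) into the argument of [11] or [14] and quotes [19]. All three use the minorization and a one-step Łojasiewicz estimate. A reader willing to quote [19], as the other two do, can skip Proposition 3 for the kernels of [1].

**Table 1.** Further ingredients of the three proofs.

| Ingredient | Proof in [1] | Via [11] or [14] | This paper |
|---|---|---|---|
| Positive lower bound on $w(y_t)$ | yes | no | no |
| Lipschitz gradient and two-step recursion | yes | no | no |
| Confinement of a tail, by trapping or uniformization | yes | yes | no |
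| Gradient inequality quoted for Theorem 2 | subanalytic | subanalytic | analytic, with the Puiseux lemma |

### 5.2 Convergence Rate

The same estimates recover [1, Theorem 3], whose hypothesis on the Łojasiewicz exponent of $f$ at $\bar y$ implies the one below.

**Theorem 3** (Convergence rate). *In Theorem 1 or 2, suppose that the sequence has the Łojasiewicz property at $\bar y$ with exponent $\theta$, and put $r_t=f(\bar y)-f(y_t)$.*

- *If $\theta<\frac12$, then $y_t=\bar y$ for all large $t$.*
- *If $\theta=\frac12$, then $\|y_t-\bar y\|=O(\rho^t)$ and $r_t=O(\rho^{2t})$ for some $\rho\in(0,1)$.*
- *If $\theta>\frac12$, then $\|y_t-\bar y\|=O\bigl(t^{-\frac{1-\theta}{2\theta-1}}\bigr)$ and $r_t=O\bigl(t^{-\frac1{2\theta-1}}\bigr)$.*

## 6 Conclusion and Future Work

The convergence of the MS algorithm follows from the ascent inequality (6), compactness, and the Łojasiewicz inequality at one well-chosen point. For subanalytic kernels, smooth or not, the tangent lines that define the algorithm also reduce that inequality to the analytic case.

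We have not revisited the explicit exponent bound for piecewise polynomial kernels [1, Theorem 4], which is independent of the convergence proof. The function $F$ constructed below may help in finding such bounds for other kernels. Our argument does not decide whether Assumptions 1 and 2 alone imply convergence.

## S1 Proofs of Theorems

### Proof of Theorem 1

Suppose that $\sum_t\ell_t=\infty$. Then there is a point $z$ such that
$$
\sum_{t:\,y_t\in U}\ell_t=\infty\quad\text{for every open }U\ni z,
$$
since otherwise finitely many open sets with finite sums would cover the compact set containing the sequence. This $z$ is an accumulation point. As $f$ is continuous and $f(y_t)$ is non-decreasing, $r_t=f(z)-f(y_t)$ is non-increasing with limit $0$.

Take $c,\epsilon,\theta$ from (7) at $z$. If $\|y_t-z\|<\epsilon$ and $\ell_t>0$, then $r_t>r_{t+1}\ge0$, and (6) and (7) give
$$
\ell_t\le\frac2c\,\frac{r_t-r_{t+1}}{r_t^\theta}\le\frac2c\int_{r_{t+1}}^{r_t}r^{-\theta}\,dr.\tag{S1}
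$$
The intervals $(r_{t+1},r_t)$ are disjoint, so these steps have total length at most $\frac2c\int_0^{r_1}r^{-\theta}dr<\infty$. This contradicts the choice of $z$.

Hence $\sum_t\ell_t<\infty$, and $y_t$ converges to some $\bar y$. By (4), $g(y_t)\to0$. Putting $y=y_t$ in (5), bounding $w$ by $W$, and letting $t\to\infty$ gives (8). Thus $\bar y$ minimizes $f+\frac W2\|\cdot-\bar y\|^2$, so $\nabla f(\bar y)=0$ if this gradient exists. ∎

The proof uses only that $r^{-\theta}/c$ is non-increasing and integrable at $0$. It therefore also applies with the derivative of a concave desingularizing function in its place, as allowed in the supplement of [1].

### Proof of Proposition 3 and Theorem 2

The graph of $\hat K$ over $[0,R]$ is the image of the bounded subanalytic set $\{(x,K(x)):\|x\|^2\le2R\}$ under $(x,v)\mapsto(\|x\|^2/2,v)$. So $k$ is subanalytic.

Fix $z$ and put $a_i=q_i(z)$. Partition $\mathbb R^d$ into the finitely many non-empty cells on which all the signs $\sigma_i=\operatorname{sgn}(q_i(y)-a_i)\in\{-1,0,1\}$ are constant. It suffices to prove the inequality on each cell, because $|f(y)-f(z)|\le1$ near $z$, so that the smallest $c$ and the largest $\theta$ serve for all cells. Fix one cell.

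*Parametrizing the tangent lines.* For each $i$ there are an integer $p_i\ge1$ and functions $A_i,B_i$, analytic near $0$, such that, with $u_i(s)=a_i+\sigma_is^{p_i}$,
$$
A_i(s)=k(u_i(s)),\qquad B_i(s)=\check k(u_i(s)),\qquad A_i'(s)=-B_i(s)u_i'(s)\tag{S2}
$$
for small $s>0$.

Indeed, if $\sigma_i=0$, take $p_i=1$ and constant functions. Otherwise, apply Proposition 2 to $v\mapsto k(a_i+\sigma_iv)$ to obtain $p_i$ and $A_i$. This function is defined for small $v\ge0$, since $\sigma_i=-1$ forces $a_i>0$. For small $s>0$ we have $u_i'(s)\ne0$, so $k$ is differentiable at $u_i(s)$ and
$$
\check k(u_i(s))=-A_i'(s)/u_i'(s).
$$
The right side is meromorphic at $0$, and it has no pole because $\check k$ is bounded. Take it as $B_i$. By analyticity, the last identity in (S2) holds on a full neighborhood of $0$.

*Applying the analytic inequality.* The sum of the tangent lines,
$$
F(y,s_1,\dots,s_n)=\sum_{i=1}^n\Bigl[A_i(s_i)-B_i(s_i)\{q_i(y)-u_i(s_i)\}\Bigr],
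$$
is analytic near $(z,0)$, and $F(z,0)=f(z)$. Using $A_i'=-B_iu_i'$, we find
$$
\nabla_yF=-\sum_{i=1}^nB_i(s_i)\nabla q_i(y),\qquad
\frac{\partial F}{\partial s_i}=-B_i'(s_i)\{q_i(y)-u_i(s_i)\}.
$$
For $y$ in the cell and near $z$, choose $s_i=|q_i(y)-a_i|^{1/p_i}$, so that $u_i(s_i)=q_i(y)$ and $(y,s)$ is near $(z,0)$. For each $i$, either $s_i>0$ or the functions in (S2) are constant, so (S2) holds at $s_i$. By (2),
$$
F(y,s)=f(y),\qquad\nabla F(y,s)=(g(y),0).
$$
Proposition 1 for $F$ at $(z,0)$ now reads $\|g(y)\|\ge c|f(y)-f(z)|^\theta$, which proves Proposition 3.

Consequently every MS sequence has the Łojasiewicz property at every point, and Theorem 2 follows from Theorem 1. ∎

### Proof of Theorem 3

If some $r_t$ is zero, the sequence is constant from then on by (6), and all the claims hold. Assume therefore that every $r_t$ is positive.

For large $t$ we have $\|y_t-\bar y\|<\epsilon$, so (7) and (S1) hold with $z=\bar y$. Summing (S1) over the tail gives
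$$
\|y_t-\bar y\|\le\frac{2}{c(1-\theta)}\,r_t^{1-\theta},
$$
and it remains to bound $r_t$. By (6), (4), and (7), for large $t$,
$$
r_t-r_{t+1}\ge\frac{\|g(y_t)\|^2}{2W}\ge\gamma r_t^{2\theta},\qquad\gamma=\frac{c^2}{2W}.
$$

If $\theta<\frac12$, this gives $r_t^{1-2\theta}\ge\gamma$, which contradicts $r_t\to0$. So in this case some $r_t$ is zero.

If $\theta=\frac12$, it gives $0<r_{t+1}\le(1-\gamma)r_t$, and we take $\rho=\sqrt{1-\gamma}$.

If $\theta>\frac12$, it gives
$$
r_{t+1}^{1-2\theta}-r_t^{1-2\theta}=(2\theta-1)\int_{r_{t+1}}^{r_t}r^{-2\theta}\,dr\ge(2\theta-1)\gamma,
$$
and summing over $t$ yields $r_t=O\bigl(t^{-1/(2\theta-1)}\bigr)$. ∎
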